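# WEAK APPROACHABILITY IN NORMED SPACES: PURE STRATEGIES, THE RATE 1/N, AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $M=\|g(i,j)\|$ be a matrix whose entries form a bounded subset, of diameter $k$, of a real normed space $X$. It may have infinitely many rows and columns. Players I and II meet in a sequence of engagements. At the $n$th they choose, simultaneously, finitely supported probability distributions $p_n$ on the rows and $q_n$ on the columns. A row $i_n$ and a column $j_n$ are drawn independently from these, and both players learn $Y_n=g(i_n,j_n)$, $p_n$ and $q_n$. A strategy prescribes a choice after each history, and it is *pure* if it prescribes only point masses.

Write $\bar Y_N=\sum_1^N Y_n/N$, let $\delta(x,S)$ be the distance from $x$ to a nonempty set $S\subset X$, and put $\delta_N=\delta(\bar Y_N,S)$. Following Blackwell [1], call $S$ *weakly approachable* if, for each $\nu>0$ and all large $N$, player I has a strategy for which

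$$\operatorname{Prob}\{\delta_N>\nu\}<\nu\quad\text{against every strategy of II.}\tag{1.1}$$

Call $S$ *weakly excludable* if there is a $\Delta>0$ such that, for each $\nu>0$ and all large $N$, player II has a strategy for which

$$\operatorname{Prob}\{\delta_N<\Delta\}<\nu\quad\text{against every strategy of I.}\tag{1.2}$$

The strategies may depend on $N$. No set has both properties. We say that $M$ is *determined* if every nonempty set has one of them.

Hou [3] proved that a $2\times2$ matrix in the plane is determined when its entries form a convex quadrilateral. His strategies are pure and, for nonrandom entries, miss their targets by at most $k/N$. Vieille [13] then used differential games to prove that every finite matrix in Euclidean space is determined. Perchet and Quincampoix [9] gave a second proof and a version in a Wasserstein space. These theorems do not retain Hou's bound, and the general error estimate for discretized differential games is only of order $N^{-1/2}$ [2], [6].

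For ordinary approachability, Mannor and Perchet [8] obtained the rate $1/N$ under joint conditions on the game and the geometry of the target, and they gave conditions under which $N^{-1/2}$ cannot be improved. Ordinary approachability has also been studied in infinite dimensions, by Lehrer [7] in spaces of random variables and by Rakhlin, Sridharan and Tewari [11], who related the approachability of convex sets in Banach spaces to martingale convergence.

We determine how far Hou's two conclusions, the bound and the alternative, extend. Extend $g$ bilinearly, and for $\xi$ in the dual space $X^*$ put

$$h(\xi)=\inf_p\sup_j\xi g(p,j),\qquad h^+(\xi)=\inf_i\sup_j\xi g(i,j),\qquad \gamma=\sup_{\|\xi\|\le1}\,[h^+(\xi)-h(\xi)].\tag{1.3}$$

For finitely many rows, $\gamma=0$ means that I has an optimal row in each scalar game $\xi g$.

Our main result is the following (Theorem 1 and Corollary 1). *If $M$ has $m<\infty$ rows and $\gamma=0$, then $M$ is determined, and for every weakly approachable set and every $N$, player I has a pure strategy under which, surely,*

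$$\delta_N\le (m-1)k/N.\tag{1.4}$$

The shape of the set, the number of columns, the dimension and the norm are arbitrary. For $m=2$ the bound is exactly Hou's.

Section 3 shows that the hypothesis is necessary: if $\gamma>0$, some weakly approachable half-space admits no sure bound tending to zero. For finite matrices with distinct entries in each column, $\gamma>0$ also forces a worst-case expected error of order $N^{-1/2}$, even with randomization (Theorem 2). The factor $m-1$ is optimal up to an absolute constant, already in the Euclidean plane (Theorem 3).

Sections 4 and 5 allow infinitely many rows. Say that $M$ has the *minimax property* (compare Telgarsky [12]) if

$$h(\xi)=\sup_q\inf_i\xi g(i,q)\quad\text{for all }\xi\in X^*.\tag{1.5}$$

This holds for finite matrices, and it is necessary for $M$ to be determined. We prove that *every bounded matrix with the minimax property in a Banach space $X$ is determined if and only if $X$ is superreflexive* (Theorems 4 and 5).

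EXAMPLE 1. Let $M$ have rows $(a,b)$ and $(c,d)$. A real $2\times 2$ matrix lacks a saddle point exactly when both entries of one diagonal exceed both entries of the other, and then no row is optimal. By the separation theorem, $\gamma=0$ if and only if the segments $\overline{ad}$ and $\overline{bc}$ meet. For a quadrilateral $abdc$ this is Hou's convexity assumption. Examples of any size with $\gamma=0$ are the matrices $g(i,j)=a_i+b_j$, and the normal forms of engagements in which II replies after seeing the row.

**2. Sufficient condition for the case of finitely many rows.** Let $R(p)$ be the convex set of all points $g(p,q)$, and write $R(i)$ when $p$ is the point mass at $i$. Fix a real function $f$ on $X$ with $|f(x)-f(y)|\le\|x-y\|$. The case of interest is $f=\delta(\cdot,S)$. For any $M$ define

$$U_L=\inf_{p_1}\ \sup_{y_1\in R(p_1)}\cdots\ \inf_{p_L}\ \sup_{y_L\in R(p_L)}f(\bar y_L),\qquad v=\inf_L U_L,\tag{2.1}$$

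where a bar denotes an average. We regard such an expression as the value of a game of perfect information between a minimizer and a maximizer. Backward induction gives each of them $\varepsilon$-optimal strategies.

THEOREM 1. *Let $M$ have $m<\infty$ rows.*

(a) *For every $N$, player I has a pure strategy under which every play satisfies*
$$f(\bar Y_N)\le v+\gamma+(m-1)k/N.$$

(b) *For every $\nu>0$ and all large $N$, player II has a strategy for which $\operatorname{Prob}\{f(\bar Y_N)<v-\nu\}<\nu$ against every strategy of I.*

The proof uses two more auxiliary games. In the first, the minimizer may name only rows:

$$V_N=\min_{i_1}\ \sup_{y_1\in R(i_1)}\cdots\ \min_{i_N}\ \sup_{y_N\in R(i_N)}f(\bar y_N).\tag{2.2}$$

In the second, the maximizer moves first. He names a *selection* $a=(a_1,\dots,a_m)$, with $a_i\in R(i)$, and the minimizer answers with a point of its convex hull $[a]$:

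$$W_L=\sup_{a^1}\ \inf_{w_1\in[a^1]}\cdots\ \sup_{a^L}\ \inf_{w_L\in[a^L]}f(\bar w_L).\tag{2.3}$$

LEMMA 1. *For any $M$, with finitely many rows or not, $U_L\to v$.*

PROOF. Let $N\ge L$. In the game of length $N$ the minimizer can imitate a strategy for length $L$ by repeating each $p$ for $\lfloor N/L\rfloor$ moves. He treats the average reply, which lies in $R(p)$, as a single reply. Fewer than $L$ moves are left over, and they shift the average by at most $kL/N$. Hence $U_N\le U_L+kL/N$. Q.E.D.

LEMMA 2. *For every selection $a$ and every $p$, the distance between $[a]$ and $R(p)$ is at most $\gamma$. Consequently $W_L\le U_L+\gamma$.*

PROOF. Suppose that the distance is $\rho>0$. The Hahn–Banach theorem gives a $\xi$ of norm one with $\min_i\xi a_i\ge\rho+\sup_j\xi g(p,j)$. The left side is at most $h^+(\xi)$ and the right side is at least $\rho+h(\xi)$. So $\rho\le\gamma$.

Now let the minimizer in (2.3) consult an $\varepsilon$-optimal strategy for (2.1). When it recommends $p$ and the selection is $a$, he picks $w\in[a]$ and $y\in R(p)$ with $\|w-y\|\le\gamma+\varepsilon$. He plays $w$ and reports $y$ to the strategy. Then $f(\bar w_L)\le U_L+\gamma+2\varepsilon$. Q.E.D.

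The next lemma is the main step. Player I cannot see the reply to a row before he plays it. He can, however, play each row once ahead of time and spend the reply gradually. This gives him the advantage of moving second, and its only cost is the stock left at the end. A store of observations for each action is also used, for a different purpose, in learning with delayed feedback [5].

LEMMA 3. *For all positive integers $N$ and $T$,*

$$V_N\le W_{NT}+(m-1)k/N+k/T.\tag{2.4}$$

PROOF. Put $L=NT$, and let $\sigma$ be a strategy of the minimizer in (2.3) that ensures $f(\bar w_L)\le W_L+\varepsilon$. We construct a strategy for the minimizer in (2.2).

Whenever he names a row $i$ and receives $y_n\in R(i)$, he stores $T$ units of $y_n$. We call these a *lot* of row $i$. A lot is *open* while at least one unit of it remains. Starting with no lots, he repeats whichever of the following steps applies.

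(i) If some row has no open lot and he has made fewer than $N$ moves, he names such a row.

(ii) If some row has no open lot and he has made $N$ moves, he stops.

(iii) If every row has an open lot, he submits to $\sigma$ the selection $a$ formed by the points of these lots. If $\sigma$ answers with the convex combination $w=\sum\lambda_ia_i$, he removes $\lambda_i$ units from the open lot of row $i$, for each $i$.

No row ever has two open lots. Step (iii) removes one unit in all, and it overdraws no lot because $\lambda_i\le1$. At most $L$ units are ever stored. So step (iii) is performed some number $t\le L$ of times, and the procedure ends with (ii).

Let $r_n$ be the amount then left of the $n$th lot, and put $b=\sum_nr_n=L-t$. At most $m-1$ lots are open, and each of the others contains less than one unit. Therefore

$$b\le(m-1)T+N.$$

Complete the play of $\sigma$ with $b$ arbitrary selections. Since $\sum_{s\le t}w_s=\sum_n(T-r_n)y_n$, we have

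$$L(\bar y_N-\bar w_L)=\sum_{n=1}^Nr_ny_n-\sum_{s=t+1}^Lw_s.$$

Each sum on the right is $b$ times a point of the convex hull of the entries, a set of diameter $k$. Thus

$$\|\bar y_N-\bar w_L\|\le bk/L\le(m-1)k/N+k/T.$$

Since $\varepsilon$ is arbitrary, (2.4) follows. Q.E.D.

PROOF OF THEOREM 1. (a) Let $T\to\infty$ in (2.4). By Lemmas 1 and 2, and because $v\le U_N\le V_N$,

$$v\le V_N\le v+\gamma+(m-1)k/N.\tag{2.5}$$

The minima in (2.2) are attained, and $Y_n\in R(i_n)$ always. By choosing a minimizing row at each engagement, I ensures $f(\bar Y_N)\le V_N$.

(b) We use the following theorem of Blackwell [1]. If a finite matrix lies in a finite-dimensional space and a closed convex set $C$ meets every $R(p)$, then II has a strategy under which $\delta(\bar Y_n,C)\to0$ in probability, uniformly over the strategies of I.

Fix $\varepsilon>0$. We may assume that $\gamma\le\varepsilon$. To see this, adjoin finitely many rows of the form $g(p',\cdot)$, chosen so that every $g(p,\cdot)$ is uniformly within $\varepsilon$ of one of them. This changes neither $k$ nor the family of sets $R(p)$, hence neither $v$ nor $h$, and it makes $\gamma\le\varepsilon$. Whatever II can guarantee in the enlarged matrix he can guarantee in the original one.

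Since $V_N\ge v$, Lemma 3 provides an $L$ with $W_L>v-\varepsilon$. Let $\tau$ be a strategy of the maximizer in (2.3) that ensures $f(\bar w_L)\ge v-\varepsilon$. Choose a finite $\varepsilon$-net in each set $[a]$. As long as the answers come from these nets, $\tau$ uses only a finite set $\mathcal A$ of selections.

For $a\in\mathcal A$ and any $p$, Lemma 2 gives a $q$ with $\delta(g(p,q),[a])<2\varepsilon$. The same $q$ serves in a neighborhood of $p$. By compactness, one finite set of columns supports all the $q$ that are needed. Restrict II to these columns, and let $X_0$ be the finite-dimensional space spanned by their entries and by the points of the selections in $\mathcal A$. Blackwell's theorem now applies to each of the sets

$$C_a=\{x\in X_0:\delta(x,[a])\le2\varepsilon\},\qquad a\in\mathcal A.$$

Player II plays $L$ blocks of length $\lfloor N/L\rfloor$, and then plays arbitrarily. In each block he starts Blackwell's strategy for $C_a$ afresh, where $a$ is the current selection of $\tau$. At the end of the block he reports to $\tau$ a point of the net of $[a]$ nearest to the block average.

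For large $N$, with probability at least $1-\varepsilon$, every block average is within $\varepsilon$ of its $C_a$, and so within $4\varepsilon$ of the point reported. In that event $f(\bar Y_N)\ge v-5\varepsilon-kL/N$. Take $\varepsilon=\nu/6$. Q.E.D.

COROLLARY 1. *Let $M$ have $m<\infty$ rows, let $\gamma=0$, and take $f=\delta(\cdot,S)$. The following are equivalent:*

(i) *$S$ is weakly approachable;*

(ii) *$S$ is not weakly excludable;*

(iii) *$v=0$;*

(iv) *for every $N$, player I has a pure strategy that ensures $\delta_N\le(m-1)k/N$.*

PROOF. Clearly (iv) implies (i), and (i) implies (ii). If $v>0$, Theorem 1(b) gives (1.2) with $\Delta=v/2$, so (ii) implies (iii). By Theorem 1(a), (iii) implies (iv). Q.E.D.

Condition (iv) takes the place of Hou's description of the weakly approachable sets by unions of arcs, which we do not extend beyond the plane. The next corollary gives pure strategies to both players.

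COROLLARY 2. *Let $M$ be a finite $m\times m'$ matrix such that every $\xi g$ has a saddle point in pure actions. For every $N$, player I has a pure strategy that ensures $f(\bar Y_N)\le v+(m-1)k/N$, and II has a pure strategy that ensures $f(\bar Y_N)\ge v-(m'-1)k/N$.*

PROOF. Both $M$ and its transpose have $\gamma=0$. Let $v'$ be the number (2.1) for the transpose and the function $-f$. Playing the two strategies of Theorem 1(b) against each other shows that $v'\le-v$. Now apply Theorem 1(a) to both matrices. Q.E.D.

REMARK. Hou allows the entries of a finite matrix to be distributions on a bounded Euclidean set. For that model, apply the pure strategies above to the matrix of means, and feed them the known points $\omega_n=g(p_n,q_n)$ in place of $Y_n$. This is permitted because (2.2) allows every point of $R(i)$. The continuation values in (2.2) are continuous, so choosing the first minimizing row is measurable. The sure bounds then hold for $\bar\omega_N$, and $\bar Y_N-\bar\omega_N\to0$ in probability, uniformly in the strategies [3, Lemma 4].

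**3. Necessary condition for the case of finitely many rows.** We show first that the term $\gamma$ in Theorem 1 cannot be lowered. For related lower bounds in ordinary approachability, see [8].

THEOREM 2. *Let $M$ have $m<\infty$ rows, and let $\gamma>0$.*

(a) *For $0<\gamma'<\gamma$ there is a weakly approachable half-space with the following property. For every $N$ and every strategy of I, player II can obtain $\delta_N\ge\gamma'$ with positive probability, and with probability one if the strategy of I is pure.*

(b) *Suppose that $M$ is finite and that the entries of each column are distinct. Then there are a weakly approachable half-space and a $c>0$ such that, for all large $N$, player II has a strategy with $E\delta_N\ge cN^{-1/2}$ against every strategy of I.*

PROOF. For $\|\xi\|=1$ let $S=\{x:\xi x\le h(\xi)\}$, so that $\delta(x,S)=(\xi x-h(\xi))^+$. This set is weakly approachable: I repeats an optimal $p$ of the scalar game, and the law of large numbers for bounded martingale differences applies.

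(a) Choose $\xi$ with $h^+(\xi)-h(\xi)>\gamma'$. For each row $i$ there is a column $j(i)$ with $\xi g(i,j(i))\ge h(\xi)+\gamma'$. Knowing the strategy of I, player II computes $p_n$ and plays $j(i)$ for a most probable row $i$. All $N$ guesses are right with probability at least $m^{-N}$, and surely if the strategy is pure.

(b) The function $h^+-h$ is continuous and positively homogeneous. So we can choose $\xi$ of norm one with $h^+(\xi)>h(\xi)$ such that the numbers $x_{ij}=\xi g(i,j)-h(\xi)$ are distinct within each column. Then $|x_{ij}|\le k$, and every row contains a positive number. By the minimax theorem there is a $q^*$ with $\sum_jq^*_jx_{ij}\ge0$ for all $i$.

At most one row vanishes on the whole support of $q^*$. If there is such a row, call it $i_0$ and choose $j_0$ with $x_{i_0j_0}>0$. Otherwise choose any $j_0$. Let $\beta>0$ be the minimum of $\sum_jq^*_jx_{ij}^2$ over the remaining rows, and put

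$$\eta=\beta/(12k),\qquad q=(1-\eta N^{-1/2})\,q^*+\eta N^{-1/2}\,\mathbf 1_{j_0}.$$

Let $N^{1/2}\ge\max(k,2\eta)$. Since $e^t\ge1+t+t^2/3$ for $|t|\le1$, every row $i\ne i_0$ satisfies

$$\sum_jq_j\exp(x_{ij}N^{-1/2})\ge1-\frac{\eta k}{N}+\frac{\beta}{6N}=1+\frac{\beta}{12N}.$$

For $i_0$ the left side is at least $1+\eta x_{i_0j_0}/N$. It is therefore at least $1+c_0/N$ for all rows, with $c_0>0$ independent of $N$.

Put $Z_n=N^{-1/2}\sum_{s\le n}(\xi Y_s-h(\xi))$. Let $\theta$ be the first $n\le N$ with $Z_n\ge1$, or $N$ if there is none. Player II uses $q$ through engagement $\theta$, and $q^*$ afterwards. By optional stopping,

$$1\le E\,[e^{Z_\theta}(1+c_0/N)^{-\theta}].$$

If $Z_\theta\ge1$, then $Z_\theta\le2$, and the quantity in brackets is at most $e^2Z_\theta^+$. Otherwise $\theta=N$, and it is at most $(1+2Z_\theta^+)/(1+c_0)$. Hence

$$EZ_\theta^+\ge e^{-2}c_0/(1+c_0).$$

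From time $\theta$ on, $Z_n$ is a submartingale. So $N^{1/2}E\delta_N=EZ_N^+\ge EZ_\theta^+$. Q.E.D.

By Example 1, a $2\times2$ matrix with $\gamma>0$ automatically has distinct entries in each column. Among Hou's matrices, therefore, the rate $1/N$ holds for all weakly approachable sets exactly when the diagonals meet.

THEOREM 3. *For each $m\ge4$ there are a finite matrix in the Euclidean plane, with $m$ rows, $k=2$ and $\gamma=0$, and a weakly approachable disc $S$, such that for every $N$ player II can ensure*

$$\delta_N\ge\tfrac1{11}\min(m/N,\ N^{-1/2}).\tag{3.1}$$

PROOF. Put $\alpha=\pi/(2m)$, and let $u_i$ be the unit vector at angle $2i\alpha$, for $1\le i\le m$. The columns are the sign vectors $s\in\{-1,1\}^m$, and $g(i,s)=s_iu_i$. For each $\xi$ a single column maximizes all the rows at once. Hence

$$h(\xi)=h^+(\xi)=\min_i|\langle\xi,u_i\rangle|,$$

and $\gamma=0$. On the unit circle $h\le\sin\alpha$, with equality at $2m$ equally spaced points.

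Let $S$ be the disc of radius $\sin\alpha$ about the origin. Every closed half-plane containing $S$ contains some $R(i)$. This is Blackwell's sufficient condition [1], so $S$ is approachable, and hence weakly approachable.

Write $z_n=Y_1+\dots+Y_n$ and $t=\min(N,\lfloor\frac14\cot^2\alpha\rfloor)\ge1$. For $n\le t$, player II chooses $s$ with $s_i\langle z_{n-1},u_i\rangle\ge0$ for every $i$, which gives $\|z_t\|^2\ge t$. He then picks a unit vector $\xi$ within angle $\alpha$ of $z_t$ with $h(\xi)=\sin\alpha$. From then on he plays the column that maximizes $\xi$ in every row. It follows that

$$N\delta_N\ge\langle\xi,z_N\rangle-N\sin\alpha\ge t^{1/2}\cos\alpha-t\sin\alpha\ge\tfrac12t^{1/2}\cos\alpha.$$

Finally, $t\ge\min(N,\frac18\cot^2\alpha)$, $\cos\alpha\ge0.92$, and $\cot\alpha\ge(\cos\alpha)/\alpha\ge0.58m$. These give (3.1). Q.E.D.

**4. $X$ superreflexive.** The rows and the columns are now both arbitrary.

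We note first that (1.5) is necessary for $M$ to be determined. If it fails at $\xi$, let $S=\{x:\xi x\le c\}$, with $c$ strictly between its two sides. Given any strategy of I, player II can reply so that the conditional means of $\xi Y_n$ exceed $c$ by a fixed amount. Given any strategy of II, player I can keep them below $c$ by a fixed amount. By the law of large numbers, $S$ is neither weakly approachable nor weakly excludable.

A superreflexive Banach space has an equivalent norm whose modulus of smoothness is of power type $r$, for some $r\in(1,2]$ (Pisier [10]). Let $\Phi$ be the $r$th power of that norm, scaled so that $\Phi(z)\ge\|z\|^r$. By an inequality of Xu [14], there is a constant $C$ such that

$$\Phi(z+y)\le\Phi(z)+\xi_zy+C\|y\|^r\quad\text{for all }z,y,\tag{4.1}$$

where $\xi_z\in X^*$ is the derivative of $\Phi$ at $z$. In a Hilbert space one may take $r=2$ and $C=1$.

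THEOREM 4. *Let $X$ be superreflexive and let $M$ have the minimax property. Then $M$ is determined. More precisely, let $f$ and $v$ be as in (2.1). For every $N$ and $\varepsilon>0$, player I can keep $E(f(\bar Y_N)-v)^+$, and player II can keep $E(v-f(\bar Y_N))^+$, at or below*

$$C^{1/r}kN^{1/r-1}+\varepsilon.\tag{4.2}$$

PROOF. We use the method of Krasovskii and Subbotin [6], in which the real play is steered toward an auxiliary play. In both cases the player constructs points $y_n$ in the convex hull of the entries and puts $z_n=\sum_{s\le n}(Y_s-y_s)$. At the $n$th engagement write $\xi=\xi_{z_{n-1}}$. Fix $\eta>0$.

*Player I.* By Lemma 1 there are a $T$ and a strategy of the minimizer in (2.1), with $L=NT$, that keeps $f$ at or below $v+\eta$. At the $n$th engagement, use (1.5) to choose $p$ and $q$ with

$$\xi g(p,j)\le\xi g(i,q)+\eta\quad\text{for all }i,j.$$

Player I plays $p$. He also advances the auxiliary game by $T$ moves, answering each move $p'$ of the minimizer with $g(p',q)$. Let $y_n$ be the average of these answers. Then $f(\bar y_N)\le v+\eta$.

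*Player II.* Since $U_N\ge v$, the maximizer in (2.1), with $L=N$, has a strategy that keeps $f$ at or above $v-\eta$. At the $n$th engagement, apply (1.5) to $-\xi$ to choose $p$ and $q$ with

$$\xi g(i,q)\le\xi g(p,j)+\eta\quad\text{for all }i,j.$$

Player II plays $q$. He submits $p$ to the auxiliary strategy, and lets $y_n\in R(p)$ be its answer. Then $f(\bar y_N)\ge v-\eta$.

In either case $\|Y_n-y_n\|\le k$, and the conditional mean of $\xi(Y_n-y_n)$ given the past is at most $\eta$. By (4.1),

$$E\Phi(z_N)\le N(\eta+Ck^r).$$

Hence $E\|\bar Y_N-\bar y_N\|\le(\eta+Ck^r)^{1/r}N^{1/r-1}$, which gives (4.2) for small $\eta$.

Now take $f=\delta(\cdot,S)$. By Markov's inequality, $S$ is weakly approachable if $v=0$, and weakly excludable with $\Delta=v/2$ if $v>0$. Q.E.D.

REMARKS. (i) The entries of a finite matrix span a finite-dimensional space, in which one may take $r=2$. So the order $N^{-1/2}$ in Theorem 2(b) is exact.

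(ii) Consider the matrices with $m\ge4$ rows, diameter $k$ and $\gamma=0$ in a Hilbert space of dimension at least two. By Corollary 1 and Theorems 3 and 4, the best expected error, in the worst case over these matrices and their weakly approachable sets, lies between $\frac1{22}k\min(m/N,N^{-1/2})$ and $k\min(m/N,N^{-1/2})$.

**5. $X$ not superreflexive.** The last theorem is the converse of Theorem 4. It also shows that Corollary 1 needs the number of rows to be finite.

THEOREM 5. *Every Banach space $X$ that is not superreflexive contains a bounded matrix which has the minimax property, has $\gamma=0$, and is not determined.*

The matrix offers I a sequence of pairs of tasks. In each pair, one task can be accomplished only if $N$ is not too large, and the other only if $N$ is not too small. We arrange that the admissible ranges of $N$ leave gaps.

A *tree of depth $D$* is a family of nonzero vectors $y(\epsilon_1,\dots,\epsilon_{t-1})$ of norm at most one, indexed by $1\le t\le D$ and signs $\epsilon_s=\pm1$, such that

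$$\Big\|\sum_{t=1}^n\epsilon_t\,y(\epsilon_1,\dots,\epsilon_{t-1})\Big\|\ge n/4\quad\text{for all }n\le D\text{ and all signs.}\tag{5.1}$$

The following lemma is a standard consequence of James's work.

LEMMA 4. *If $X$ is not superreflexive, every closed subspace of finite codimension contains trees of every depth.*

PROOF. Such a subspace is not superreflexive either. By James's criterion [4], for every $K$ there are vectors $x_1,\dots,x_K$ in its unit ball and functionals $\varphi_1,\dots,\varphi_K$ of norm at most one such that $\varphi_a(x_b)=3/4$ for $a\le b$ and $\varphi_a(x_b)=0$ for $a>b$.

Take $K=2^D$ and $y_b=(2x_b-x_K)/3$. Then $\|y_b\|\le1$, and $\varphi_a(y_b)$ equals $1/4$ for $a\le b$ and $-1/4$ for $a>b$.

Bisect $\{1,\dots,K\}$ repeatedly. At step $t$ use the vector $y_b$, where $b$ is the largest element of the lower half of the current interval. Keep the lower half if $\epsilon_t=1$, and the upper half otherwise. If $a$ is the element that survives all $D$ steps, then $\varphi_a$ takes the value $1/4$ on every term of the sum in (5.1). Q.E.D.

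PROOF OF THEOREM 5. Give each finite-dimensional subspace $F$ an inner product. By the equivalence of norms there is a constant $c(F)$ with the following property. If $x_1,\dots,x_N\in F$ have norm at most one and $\langle x_1+\dots+x_{n-1},x_n\rangle\le0$ for every $n$, then

$$\|\bar x_N\|\le c(F)N^{-1/2}.\tag{5.2}$$

Put $D_1=1$, and choose successively, for $l=1,2,\dots$:

(i) a subspace $G_l$ spanned by a tree of depth $D_l$;

(ii) an integer $N_l\ge l$ with $c(G_l)N_l^{-1/2}\le1/l$;

(iii) a subspace $F_l$ spanned by a tree of depth $N_l$;

(iv) an integer $D_{l+1}>D_l$ with $c(F_r)D_{l+1}^{-1/2}\le1/8$ for all $r\le l$.

We separate these subspaces by Mazur's argument. After choosing each one, take finitely many functionals $\psi$ of norm one such that $\max_\psi|\psi x|\ge\|x\|/2$ on the span of the subspaces chosen so far. Choose all later subspaces in the kernels of these functionals, as Lemma 4 allows.

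If $x$ is a finite sum of components from $G_1,F_1,G_2,F_2,\dots$, each initial partial sum then has norm at most $2\|x\|$. So the components are unique, and

$$\text{every component of }x\text{ has norm at most }4\|x\|.\tag{5.3}$$

The rows of $M$ are the triples $i=(l,y,u)$ with $y\in F_l$, $\|y\|\le1$ and $u\in G_l$. We call $l$ the *level* of the row, and associate with the row the compact set

$$A_i=\{\pm y+z:\ z\in G_l,\ \|z\|\le1,\ \langle u,z\rangle\le0\}.$$

A column is any function $j$ that assigns to each row $i$ a point $j(i)\in A_i$, and $g(i,j)=j(i)$. The entries have norm at most 2. For each $\xi$ a single column maximizes $\xi$ on every $A_i$. Hence both sides of (1.5) equal $h^+(\xi)$, so $M$ has the minimax property and $\gamma=0$. Let

$$S=\bigcup_l\{x\in F_l:\|x\|\ge1/4\}.$$

*The set $S$ is not weakly excludable.* Let $N=N_l$. Player I uses only rows of level $l$. He takes for $y$ the next vector of the tree of $F_l$, following the signs that have occurred. He takes for $u$ the $G_l$-component of $Y_1+\dots+Y_{n-1}$.

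By (5.1), the $F_l$-component of $\bar Y_N$ lies in $S$. By (5.2), the $G_l$-component has norm at most $1/l$. Thus I ensures $\delta_{N_l}\le1/l$, and (1.2) fails for every $\Delta$.

*The set $S$ is not weakly approachable.* Let $N=D_{l+1}$. At each engagement II plays the column whose value at the row $(r,y,u)$ is as follows.

- If $r\le l$, it is $\pm y$. The sign makes its inner product with the $F_r$-component of $Y_1+\dots+Y_{n-1}$ nonpositive.
- If $r>l$, it is $y+\epsilon z$. Here $z$ is the next vector of the tree of $G_r$, and the sign satisfies $\langle u,\epsilon z\rangle\le0$.

The tree of $G_r$ is advanced, with the sign $\epsilon$, only when a row of level $r$ occurs. Both $r$ and $\epsilon$ can be read from the payoff. The tree is deep enough because $D_r\ge N$.

Let $s\in S\cap F_r$. If the $F_r$-component of $\bar Y_N$ has norm at most $1/8$, then that of $\bar Y_N-s$ has norm at least $1/8$. Otherwise $r>l$, by (5.2) and (iv), and level $r$ has occurred more than $N/8$ times. By (5.1), the $G_r$-component of $\bar Y_N-s$ then has norm at least $1/32$.

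In both cases (5.3) gives $\|\bar Y_N-s\|\ge1/128$. Thus II ensures $\delta_N\ge1/128$ for infinitely many $N$, and (1.1) fails. Q.E.D.

Finally, a finite number of rows does not by itself make a matrix determined. So the assumption $\gamma=0$ cannot simply be dropped from the alternative in Corollary 1.

EXAMPLE 2. Let $X=\ell_1$, with unit vectors $e_j$, and take two rows $g(\pm,j)=\pm e_j$. Put $N_l=2^{4^l}$, let $B_l$ be the set of points $N_l^{-1}\sum_{j\le N_l}\pm e_j$, and let

$$S=\{x:\delta(x,B_l)\ge1/2\text{ for all }l\}.$$

For $N=N_l$, player II plays the columns $1,\dots,N$ in turn. Then $\bar Y_N\in B_l$, so $\delta_N\ge1/2$. Hence $S$ is not weakly approachable.

For $N=N_l^2$, let I toss a fair coin at each engagement. The coordinates of $\sum Y_n$ are martingales whose second moments add up to $N$. By the Cauchy–Schwarz inequality, the first $N_l$ coordinates of $\bar Y_N$ have expected total absolute value at most $N_l^{-1/2}$. So with probability tending to one, $\bar Y_N$ is at distance at least $1/2$ from $B_1,\dots,B_l$. It has at most $N$ nonzero coordinates, so its distance from $B_r$ is at least $1-N/N_r\ge1/2$ for every $r>l$. Hence $\bar Y_N\in S$ with probability tending to one, and $S$ is not weakly excludable.
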